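# THE AUBIN PROPERTY OF VARIATIONAL INEQUALITIES WITH A MOVING RIGHT-HAND SIDE: EXACT CRITERIA, SELECTIONS AND COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S(w,b)$ be the solution set of $0\in f(x,w)+N(x;\Delta(A,b))$, where $\Delta(A,b)=\{x: Ax\leqslant b\}$, the matrix $A$ is fixed and every component of $b$ varies. For continuous $f$, we prove that $S$ has the Aubin property if and only if the Slater condition holds and the property holds for each linearly independent active subsystem solved by the reference point. For affine $f$, this gives a finite necessary and sufficient criterion and the exact modulus, with no surjectivity assumption on $\nabla_wf$ and no linear independence assumption on $A$. The criterion extends to $C^1$ maps under a rank condition. For $f(x)=Mx+q$ with $\ker M=\ker M^T$, it becomes a sign condition on determinants and forces the solution sets to be locally convex. For affine $f$, independent active constraints and a condition on the supports of multipliers, the Aubin property yields a Lipschitz selection, even when the solution sets are nonconvex. Finally, for rational affine data, recognizing the Aubin property is coNP-complete when $b$ varies and $\Pi_2^p$-complete when $b$ is fixed. Hence no criterion of the same kind exists for fixed $b$ unless the polynomial hierarchy collapses.

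*2020 Mathematics Subject Classification.* 49J40, 49J53, 49K40, 90C33, 90C60.

*Key words and phrases.* Affine variational inequality, moving polyhedron, Aubin property, local metric regularity in Robinson's sense, Lipschitz selection, polynomial hierarchy.

## 1. Introduction

The stationary points of a linearly constrained program with varying resources solve an inclusion of the form

$$0\in f(x,w)+N(x;\Delta(A,b)). \tag{1.1}$$

Here $A\in\mathbb R^{m\times n}$ is given, $\Delta(A,b)=\{x\in\mathbb R^n: Ax\leqslant b\}$, and $N$ is the normal cone of convex analysis. The map $f:\mathbb R^n\times\mathbb R^s\to\mathbb R^n$ is continuous. We allow $s=0$, in which case $b$ is the only parameter. If

$$f(x,w)=Mx+Cw+q, \tag{1.2}$$

then (1.1) is an *affine variational inequality* (AVI). We denote the solution set by $S(w,b)$ and fix $x_0\in S(w_0,b_0)$.

**Definition 1.1.** The map $S$ has the *Aubin property* around $(w_0,b_0,x_0)$ if there are neighborhoods $U$ of $(w_0,b_0)$ and $O$ of $x_0$, and a constant $\ell$, such that

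$$\operatorname{dist}(x,S(p'))\leqslant\ell\|p'-p\|\qquad \forall p,p'\in U,\ \forall x\in S(p)\cap O.$$

The infimum of such $\ell$ is denoted by $\operatorname{lip}S$. It equals $+\infty$ if the property fails.

**Definition 1.2.** The map $S$ is *locally metrically regular in Robinson's sense* if there are $\gamma,\mu>0$ such that

$$\operatorname{dist}(x,S(w,b))\leqslant\gamma\operatorname{dist}\big(0,f(x,w)+N(x;\Delta(A,b))\big)$$

for all $(x,w,b)$ near $(x_0,w_0,b_0)$ at which the distance on the right is less than $\mu$.

For a fixed polyhedron and a freely varying $q$, Dontchev and Rockafellar [4] characterized the Aubin property and proved that it implies local uniqueness. Ma and Sun [12] extended the latter result to $C^2$-cone reducible sets. Yao and Yen [22, 23] estimated the coderivative of $(x,b)\mapsto N(x;\Delta(A,b))$ and derived sufficient conditions for the two properties above. Exact formulas for that operator were then developed by Nam [14], Qui [15], and Huy and Yao [7]. Lu and Robinson [11] obtained a determinantal condition for single-valued Lipschitz behavior under perturbation of both $q$ and $b$.

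An exact formula for the normal cone operator does not settle the question for $S$. The passage to $S$ uses the upper estimate of Levy and Mordukhovich [9], which is exact when $\nabla_wf$ is surjective but can be strict otherwise. Directional coderivatives give sharper sufficient conditions [1, 5]. Surjectivity is absent in the most basic situation, where only $b$ varies. There the Aubin property can hold without uniqueness, as in linear and convex quadratic programming [8, 10].

We show that the motion of $b$ makes an exact theory possible without surjectivity.

- For continuous $f$, the Aubin property and its modulus reduce to independent subsystems (Theorem 3.3). For locally Lipschitz $f$ under the Slater condition, Definitions 1.1 and 1.2 differ exactly by finitely many error bounds (Theorem 3.4).
- For affine $f$ and arbitrary $M,C,A$, there is a finite necessary and sufficient criterion (Theorem 4.2). It extends to $C^1$ maps under a rank condition (Theorem 4.4).
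- The uniqueness theorem of [4] has two multivalued counterparts for affine $f$. The first gives local convexity of the solution sets when $s=0$ and $\ker M=\ker M^T$ (Theorem 5.1). The second gives a Lipschitz selection under linear independence and a condition on multiplier supports (Theorem 5.3).
- For rational affine data, fixing $b$ raises the complexity of recognizing the Aubin property from coNP-complete to $\Pi_2^p$-complete (Theorem 6.1).

We obtain no pointbased criterion for nonlinear $f$ when the rank condition fails. We also leave open whether the extra hypotheses of the selection theorem can be removed.

Section 2 collects the tools. Section 3 treats continuous $f$, and Section 4 derives the explicit criteria. Section 5 studies the solution sets, and Section 6 deals with fixed $b$.

## 2. Normal cones and Lipschitzian multifunctions

The *Fréchet normal cone* $\widehat N(\omega;\Omega)$ consists of the vectors $\omega^*$ with $\langle\omega^*,\omega'-\omega\rangle\leqslant o(\|\omega'-\omega\|)$ for $\omega'\in\Omega$. The norms on the solution and parameter spaces are arbitrary, and normal vectors carry the dual norms. Projections are Euclidean.

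**Proposition 2.1** ([13, Theorem 4.7]). *Let $p\mapsto\Psi(p)$ be a multifunction between finite-dimensional spaces such that $\Omega=\{(x,p):x\in\Psi(p)\}$ is closed. Put*

$$\kappa(\omega;\Omega)=\sup\{\|p^*\|:(x^*,p^*)\in\widehat N(\omega;\Omega),\ \|x^*\|\leqslant1\}.$$

*The modulus of $\Psi$ at $\omega_0\in\Omega$, finite or not, equals*

$$\inf_{\eta>0}\ \sup\{\kappa(\omega;\Omega):\omega\in\Omega,\ \|\omega-\omega_0\|\leqslant\eta\}.$$

For a subspace $L$, put $d(M,L)=\det(W^TMW)$, where the columns of $W$ form an orthonormal basis of $L$. Put $d(M,\{0\})=1$.

**Proposition 2.2** ([4, 16]). *Let $D$ be a nonempty polyhedron in a Euclidean space $V$, let $M:V\to V$ be linear, and let $T(p)=\{x:0\in Mx+p+N(x;D)\}$. The following are equivalent:*

(i) *$T$ has the Aubin property around every point of its graph;*

(ii) *$T$ is single-valued and Lipschitz on $V$;*

(iii) *the numbers $d(M,L)$, where $L$ runs over the direction spaces of the nonempty faces of $D$, have the same nonzero sign.*

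The equivalence of (ii) and (iii) is Robinson's homeomorphism theorem. By [4], (i) makes the normal map a local homeomorphism everywhere, which gives (iii).

**Proposition 2.3** ([24]). *The projection of $u$ onto $\Delta(A,b)$ is Lipschitz in $(u,b)$ on the set where $\Delta(A,b)\neq\emptyset$.*

We also use Hoffman's error bound for linear systems [6]. By scaling, a multifunction whose graph is a cone has the Aubin property around the origin if and only if it is nonempty-valued and globally Lipschitz in the Hausdorff distance.

Let $J=\{1,\dots,m\}$, let $a_i$ be the transpose of the row $A_i$, and let $A_I$ consist of the rows indexed by $I$. Write $z=(x,w)$ and $v(z)=-f(z)$, and put

$$K_I=\operatorname{pos}\{a_i:i\in I\},\qquad Z_I=\{z:v(z)\in K_I\},\qquad I(x,b)=\{i:A_ix=b_i\},$$

where $K_\emptyset=\{0\}$. The graph of $S$ is identified with the closed set

$$G=\{(z,b):Ax\leqslant b,\ v(z)\in K_{I(x,b)}\}.$$

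Let $z_0=(x_0,w_0)$, $v_0=v(z_0)$ and $I_0=I(x_0,b_0)$. For $(x,b)$ near $(x_0,b_0)$ and $v$ near $v_0$,

$$I(x,b)\subset I_0,\qquad\text{and}\qquad v\in K_I\ \Rightarrow\ v_0\in K_I\quad(I\subset J). \tag{2.1}$$

The *Slater condition* means that $Ax<b_0$ is solvable. Equivalently, no nontrivial nonnegative combination of the $a_i$, $i\in I_0$, vanishes.

Call an index set *independent* if its vectors $a_i$ are linearly independent, and put

$$\mathcal B=\{B\subset I_0: B\text{ is independent},\ v_0\in K_B\}.$$

This family is nonempty by Carathéodory's theorem. For $B\in\mathcal B$, let $S_B(w,b)$ be the solution set of (1.1) with only the constraints in $B$ retained, and let $G_B$ be its graph.

## 3. Reduction to linearly independent constraints

We begin with the Fréchet normal cone to $G$. Its calculation needs no qualification condition.

**Lemma 3.1.** *Let $(z,b)\in G$, $I=I(x,b)$ and $I_+=\{i\in I:v(z)\notin K_{I\setminus\{i\}}\}$. Then $(x^*,w^*,b^*)\in\widehat N((z,b);G)$ if and only if*

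$$b_i^*=0\quad(i\notin I),\qquad b_i^*\leqslant0\quad(i\in I\setminus I_+), \tag{3.1}$$

*and*

$$(x^*+A^Tb^*,w^*)\in\widehat N(z;Z_I). \tag{3.2}$$

*Proof.* Use the coordinates $(z,\sigma)$, where $\sigma=b-Ax$. The functional $(x^*,w^*,b^*)$ becomes $(x^*+A^Tb^*,w^*,b^*)$.

We remain in $G$ if we move $z$ within $Z_I$ and keep $\sigma$ fixed. This gives (3.2). We also remain in $G$ if we fix $z$ and change one $\sigma_i$ slightly, in either direction for $i\notin I$, or upwards for $i\in I\setminus I_+$. This gives (3.1).

Conversely, let $(z',\sigma')$ be a nearby point of the graph, with active set $I'$. Then $I'\subset I$, so $z'\in Z_I$. Since the cones $K_{I\setminus\{i\}}$ are closed and $v$ is continuous, we also have $I_+\subset I'$. Thus (3.1) yields

$$\langle b^*,\sigma'-\sigma\rangle=\sum_{i\in I\setminus I_+}b_i^*\sigma_i'\leqslant0 .$$

By (3.2), the rest of the pairing is at most $o(\|z'-z\|)$. □

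For $f(x,w)=-w$, the lemma describes the Fréchet normal cone studied in [7, 14, 15, 22]. A similar separation of variables underlies strong stationarity for programs with complementarity constraints [18].

The next lemma uses parametric linear programming to move a normal vector to an independent support.

**Lemma 3.2.** *Assume the Slater condition. Let $I\subset I_0$ and $v\in K_I$. Let $\beta\in\mathbb R^m$ be supported in $I$, with $\beta_i\leqslant0$ whenever $v\in K_{I\setminus\{i\}}$. For every $h\in\mathbb R^m$ there are an independent $B\subset I$ and vectors $\lambda'\geqslant0$ and $\beta'$, supported in $B$, such that*

$$A^T\lambda'=v,\qquad A^T\beta'=A^T\beta,\qquad \beta_i'\leqslant0\ \text{ if }\lambda_i'=0,\qquad\langle h,\beta'\rangle\geqslant\langle h,\beta\rangle .$$

*Proof.* For $u\in K_I$, let

$$\varphi(u)=\min\{\langle h,\lambda\rangle:\lambda\geqslant0,\ \operatorname{supp}\lambda\subset I,\ A^T\lambda=u\}.$$

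The feasible set is compact by the Slater condition. Let $\lambda$ be optimal for $u=v$. If $\beta_i>0$, then $v\notin K_{I\setminus\{i\}}$, so $\lambda_i>0$. Hence $\lambda-t\beta\geqslant0$ for small $t>0$, and

$$\varphi(v-tA^T\beta)\leqslant\varphi(v)-t\langle h,\beta\rangle .$$

Choose $t_k\downarrow0$ and optimal vertices $\lambda^k$ for $v-t_kA^T\beta$ with a common support $B$. This support is independent. Since $K_B$ is closed, $v=A^T\lambda'$ for some $\lambda'\geqslant0$ supported in $B$. It follows that $A^T\beta=A^T\beta'$ for some $\beta'$ supported in $B$.

By independence, $\lambda^k=\lambda'-t_k\beta'$. This gives the sign condition on $\beta'$. Finally,

$$\langle h,\lambda'\rangle-t_k\langle h,\beta'\rangle=\varphi(v-t_kA^T\beta)\leqslant\varphi(v)-t_k\langle h,\beta\rangle\leqslant\langle h,\lambda'\rangle-t_k\langle h,\beta\rangle ,$$

which gives the last assertion. □

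**Theorem 3.3.** (Reduction principle; the case where $f$ is continuous). *The map $S$ has the Aubin property around $(w_0,b_0,x_0)$ if and only if the Slater condition holds and every $S_B$, $B\in\mathcal B$, has that property. Under the Slater condition,*

$$\operatorname{lip}S=\max_{B\in\mathcal B}\operatorname{lip}S_B. \tag{3.3}$$

*Proof.* If the Slater condition fails, there is a nonzero $\lambda\geqslant0$ supported in $I_0$ with $A^T\lambda=0$. By Lemma 3.1, $(0,0,-\lambda)\in\widehat N((z_0,b_0);G)$, so $\operatorname{lip}S=\infty$. It remains to prove (3.3) under the Slater condition.

Let $(z,b)\in G_B$ and $\varepsilon>0$. Put $b_i'=b_i$ for $i\in B$, and $b_i'=\max\{b_i,A_ix+\varepsilon\}$ otherwise. The sets $G$ and $G_B$ coincide near $(z,b')$, and membership in $G_B$ does not depend on the components of $b$ outside $B$. Therefore

$$\kappa((z,b);G_B)=\kappa((z,b');G).$$

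If $(z,b)\to(z_0,b_0)$ and $\varepsilon\to0$, then $(z,b')\to(z_0,b_0)$. Proposition 2.1 gives $\operatorname{lip}S_B\leqslant\operatorname{lip}S$.

Now let $(z,b)\in G$ be near $(z_0,b_0)$, with active set $I$, and let $(x^*,w^*,b^*)\in\widehat N((z,b);G)$. Choose a unit vector $(h',h)$ with

$$\langle w^*,h'\rangle+\langle b^*,h\rangle=\|(w^*,b^*)\|.$$

Apply Lemma 3.2 to $v(z)$, $\beta=b^*$ and $h$. By (2.1), the resulting set $B$ belongs to $\mathcal B$. Moreover, $(z,b)\in G_B$. Since $z\in Z_B\subset Z_I$, we have $\widehat N(z;Z_I)\subset\widehat N(z;Z_B)$.

For the subsystem $B$, the set $I_+$ of Lemma 3.1 is $\operatorname{supp}\lambda'$. That lemma therefore shows that $(x^*,w^*,\beta')\in\widehat N((z,b);G_B)$. Pairing with $(h',h)$ gives $\|(w^*,\beta')\|\geqslant\|(w^*,b^*)\|$. Proposition 2.1 yields the reverse inequality in (3.3). □

The same subsystems describe the difference between the two stability properties.

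**Theorem 3.4.** (Local metric regularity in Robinson's sense). *Let $f$ be locally Lipschitz and assume the Slater condition. Then $S$ is locally metrically regular in Robinson's sense if and only if it has the Aubin property and, for some $c>0$ and all $z$ near $z_0$,*

$$\operatorname{dist}(z,Z_B)\leqslant c\operatorname{dist}(v(z),K_B)\qquad\forall B\in\mathcal B. \tag{3.4}$$

*Proof.* Suppose that $S$ is regular. Let $x\in S(w,b)$ and $(w',b')$ be near their reference values. The point $x$ is the projection of $u=x-f(x,w)$ onto $\Delta(A,b)$. Let $\widetilde x$ be the projection of $u$ onto $\Delta(A,b')$, which is nonempty by the Slater condition. Proposition 2.3 gives $\|\widetilde x-x\|=O(\|b'-b\|)$. Also,

$$f(\widetilde x,w')-f(x,w)+x-\widetilde x\in f(\widetilde x,w')+N(\widetilde x;\Delta(A,b')).$$

The left side is $O(\|(w',b')-(w,b)\|)$. Regularity at $(\widetilde x,w',b')$ now gives the Aubin property.

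To obtain (3.4), fix $B\in\mathcal B$ and a small $\varepsilon>0$. For $z$ near $z_0$, put $b_i=A_ix$ on $B$ and $b_i=(b_0)_i+\varepsilon$ elsewhere. Then $N(x;\Delta(A,b))=K_B$. Regularity gives $x'\in S(w,b)$ with $\|x'-x\|\leqslant\gamma\operatorname{dist}(v(z),K_B)$. If $z$ is close enough to $z_0$, no constraint outside $B$ is active at $x'$. Hence $(x',w)\in Z_B$.

Conversely, let $(z,b)$ be near $(z_0,b_0)$, and let $r\in f(z)+N(x;\Delta(A,b))$ be small. By Carathéodory's theorem and (2.1), $v(z)+r\in K_B$ for some $B\in\mathcal B$ contained in $I(x,b)$. By (3.4), there is $z'\in Z_B$ with $\|z'-z\|\leqslant c\|r\|$. The vector $b'=b+A(x'-x)$ preserves all slacks, so $(z',b')\in G$. The Aubin property gives $\operatorname{dist}(x',S(w,b))=O(\|r\|)$, and the same estimate follows for $x$. □

## 4. Exact criteria for the Aubin property

In this section $f$ is $C^1$, and

$$M=\nabla_xf(z_0),\qquad C=\nabla_wf(z_0),\qquad V=\operatorname{Im}M+\operatorname{Im}C.$$

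For $P\subset B$ in $\mathcal B$, define the polyhedral cone

$$Y(P,B)=\{(y,\beta)\in\mathbb R^n\times\mathbb R^m:\ A_Py=0,\ A_{B\setminus P}y\leqslant0,\ \beta_{B\setminus P}\leqslant0,\ \beta_{J\setminus B}=0\},$$

and put

$$\kappa_{P,B}(z)=\sup\big\{\|(-\nabla_wf(z)^Ty,\beta)\|:(y,\beta)\in Y(P,B),\ \|\nabla_xf(z)^Ty+A^T\beta\|\leqslant1\big\}.$$

For nonlinear $f$ we shall use the rank condition

$$V+\operatorname{span}\{a_i:i\in P\}=\mathbb R^n\qquad\forall P\in\mathcal B. \tag{4.1}$$

**Lemma 4.1.** *Assume the Slater condition. If $f$ is affine or (4.1) holds, then*

$$\operatorname{lip}S=\max_{P\subset B}\ \limsup_{z\to z_0,\ v(z)\in\operatorname{ri}K_P}\kappa_{P,B}(z). \tag{4.2}$$

*Here $z=z_0$ is allowed, and the maximum is over the pairs in $\mathcal B$ for which such points $z$ exist arbitrarily near $z_0$.*

*Proof.* Consider a point of a subsystem graph near $(z_0,b_0)$. Let $B$ be its active set within that subsystem, and let $P\subset B$ be the support of the unique representation of $v(z)$ in $K_B$. By (2.1), $P,B\in\mathcal B$. We have

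$$N(v(z);K_B)=\{y:A_Py=0,\ A_{B\setminus P}y\leqslant0\}$$

and

$$\widehat N(z;Z_B)=-\nabla f(z)^TN(v(z);K_B).$$

For affine $f$, the second equality follows from the Farkas lemma. Under (4.1), it follows from [17, Theorem 6.14], because for $z$ near $z_0$ the relations $A_Py=0$ and $\nabla f(z)^Ty=0$ imply $y=0$.

By Lemma 3.1, the Fréchet normal cone to the subsystem graph is

$$\{(-\nabla_xf(z)^Ty-A^T\beta,\ -\nabla_wf(z)^Ty,\ \beta):(y,\beta)\in Y(P,B)\}.$$

Conversely, every $z$ with $v(z)\in\operatorname{ri}K_P$ gives such a point of $G_B$ when we put $b_B=A_Bx$. Apply Proposition 2.1 and Theorem 3.3. □

Call $P\in\mathcal B$ *attainable* if

$$(v_0+V)\cap\operatorname{ri}K_P\neq\emptyset .$$

This says that $v_0+V$ contains a combination of the $a_i$, $i\in P$, with all coefficients positive. It can be tested by linear programming.

**Theorem 4.2.** (Exact criterion; the case where $f$ is affine). *Let $f$ be given by (1.2). The map $S$ has the Aubin property around $(w_0,b_0,x_0)$ if and only if the Slater condition holds and*

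$$\big[(y,\beta)\in Y(P,B),\ M^Ty+A^T\beta=0\big]\ \Longrightarrow\ \big[C^Ty=0,\ \beta=0\big] \tag{4.3}$$

*for every attainable $P$ and every $B\in\mathcal B$ containing $P$. In that case,*

$$\operatorname{lip}S=\max_{(P,B)}\kappa_{P,B}(z_0), \tag{4.4}$$

*where the maximum is over the same pairs. Under the Slater condition, the same implications characterize local metric regularity in Robinson's sense.*

*Proof.* Every $P$ occurring in (4.2) is attainable. Conversely, if $P\in\mathcal B$ and $v(z_1)\in\operatorname{ri}K_P$, then $v(z_0+t(z_1-z_0))\in\operatorname{ri}K_P$ for $0<t\leqslant1$. Since $\kappa_{P,B}$ is constant, (4.2) becomes (4.4).

Finiteness of $\kappa_{P,B}$ does not depend on the norms. It means that the map $(y,\beta)\mapsto(C^Ty,\beta)$ is bounded on the polyhedron

$$\{(y,\beta)\in Y(P,B):\|M^Ty+A^T\beta\|_\infty\leqslant1\}.$$

This holds exactly when the map vanishes on the recession cone, which is (4.3). The Slater condition is necessary by Theorem 3.3.

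Hoffman's bound gives (3.4), so the last assertion follows from Theorem 3.4. □

The restriction to attainable sets is essential, even for independent constraints.

**Example 4.3.** Let $s=0$ and

$$f(x)=(x_1-2x_2+x_3,\ x_2-x_1,\ 0).$$

Impose $-x_2\leqslant b_1$ and $-x_3\leqslant b_2$, and take $x_0=0$, $b_0=0$. The solutions are given by

$$x_2=\max\{x_1,-b_1\},\qquad x_3=|x_1+b_1|-b_1,\qquad|x_1+b_1|\geqslant b_1-b_2.$$

Thus $S(b)$ is disconnected when $b_1>b_2$.

Here $V=\mathbb R^2\times\{0\}$, so the attainable sets are $\emptyset$ and $\{1\}$. The equation $M^Ty+A^T\beta=0$ says that $y_1=y_2=t$ and $\beta=(-t,t)$ for some $t$. Since $2\notin P$, we have $t\leqslant0$. If $1\in B$, then $A_1y=-t\leqslant0$. If $1\notin B$, then $\beta_1=0$. In both cases $t=0$, so $S$ has the Aubin property.

For the unattainable set $P=\{2\}$ and $B=\{1,2\}$, the vectors $y=(1,1,0)$ and $\beta=(-1,1)$ violate (4.3). The triple $(-A^T\beta,\beta,y)$ is a Fréchet normal to the graph of $(x,b)\mapsto N(x;\Delta(A,b))$ at $(0,0,\varepsilon a_2)$ for every $\varepsilon>0$. It is therefore a limiting normal at the origin. Even with the exact coderivative of that operator, the usual upper estimate cannot detect the Aubin property here.

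**Theorem 4.4.** (Exact criterion; the case where $f$ is $C^1$).

(i) *If (4.1) holds, every $P\in\mathcal B$ is attainable and all conclusions of Theorem 4.2 hold for $f$.*

(ii) *If (4.1) fails and $s\geqslant1$, there is a quadratic map with the same value and derivative as $f$ at $z_0$ whose solution map does not have the Aubin property.*

*Proof.* (i) Let $P\in\mathcal B$, and let $P_0\subset P$ be the support of the representation of $v_0$. Then $P_0\in\mathcal B$. By (4.1), the map $(z,\lambda)\mapsto f(z)+A_{P_0}^T\lambda$ is a submersion at the reference point. Hence the equation

$$f(z)+A_{P_0}^T\lambda+t\sum_{i\in P\setminus P_0}a_i=0$$

has solutions with $\lambda>0$ and $z\to z_0$ as $t\downarrow0$. So every pair occurs in (4.2). The same argument for the linearization shows that $P$ is attainable.

If (4.3) fails for a pair, a violating vector $(y,\beta)$ shows that $\kappa_{P,B}(z)\to\infty$ as $z\to z_0$.

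If (4.3) holds, every $(y,\beta)$ satisfying its premise has $\beta=0$, $y\perp V$ and $A_Py=0$. Then $y=0$ by (4.1). Thus $\|M^Ty+A^T\beta\|$ is bounded away from zero on the unit sphere of $Y(P,B)$, and $\kappa_{P,B}$ is finite and continuous at $z_0$. Lemma 4.1 gives the criterion and (4.4).

Finally, (4.1) implies Robinson's constraint qualification for each system $v(z)\in K_B$. This gives (3.4) by [17, Example 9.44], and Theorem 3.4 applies.

(ii) Choose $P\in\mathcal B$ and $y\neq0$ orthogonal to $V$ and to all $a_i$, $i\in P$. Put

$$\widetilde f(z)=f(z_0)+\nabla f(z_0)(z-z_0)+\|z-z_0\|_2^2\,y .$$

If $-\widetilde f(z)\in K_P$, taking the scalar product with $y$ gives $z=z_0$. The subsystem $P$ therefore has no solution for $w\neq w_0$. Apply Theorem 3.3. □

**Remark 4.5.** For $s\geqslant1$, the value and derivative of $f$ at $z_0$ guarantee the Aubin property exactly when the Slater condition, (4.1) and (4.3) hold. No sufficient condition for $C^1$ maps that uses only these data can be weaker.

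## 5. Convexity of solution sets and Lipschitz selections

We now ask what remains of the uniqueness theorem of [4] when $q$ does not vary freely. The first answer covers all symmetric matrices, hence the stationary points of all quadratic programs. It also covers monotone matrices and invertible matrices.

**Theorem 5.1.** (Determinantal criterion; the case where only $b$ varies). *Let $f(x)=Mx+q$ with $\ker M=\ker M^T$. Let $\pi$ be the orthogonal projection onto $V=\operatorname{Im}M$, and put $d_P=d(M,\pi(\ker A_P))$. The map $S$ has the Aubin property around $(b_0,x_0)$ if and only if the Slater condition holds and*

$$d_Pd_Q>0\qquad\text{for all attainable }P\subset Q, \tag{5.1}$$

*including $P=Q$. In that case there is a neighborhood $O$ of $x_0$ such that, for $b$ near $b_0$, the vector $Mx$ is constant on $S(b)\cap O$, and this set is the intersection of $O$ with a convex polyhedron.*

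*Proof.* We may assume the Slater condition, delete the inactive constraints, and translate so that $x_0=0$ and $b_0=0$. Let $F(b)$ be the set of maximizers of $\langle v_0,\cdot\rangle$ on $\Delta(A,b)$. It is nonempty for every $b$, and

$$F(b+Ae)=F(b)+e\quad(e\in\mathbb R^n),\qquad N(x;F(b))=K_{I(x,b)}+\mathbb Rv_0\quad(x\in F(b)).$$

For $v$ near $v_0$, the inclusion $v\in K_I$ is equivalent to $v_0\in K_I$ together with $v-v_0\in K_I+\mathbb Rv_0$. Hence, near $x=0$, the set $S(b)$ coincides with

$$S'(b)=\{x\in F(b):-Mx\in N(x;F(b))\}.$$

The graph of $S'$ is a cone. So $S$ has the Aubin property if and only if $S'$ is globally Lipschitz.

Let $T_b$ be the map of Proposition 2.2 for $M|_V$ and $D=\pi F(b)$. We have $M=M\pi$, and $M|_V$ is invertible. A vector of $V$ is normal to $F(b)$ at $x$ exactly when it is normal to $\pi F(b)$ at $\pi x$. Therefore

$$S'(b+Ae)=e+\big(F(b)\cap\pi^{-1}T_b(Me)\big)\qquad\forall e\in\mathbb R^n. \tag{5.2}$$

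If $S'$ is Lipschitz, projecting (5.2) shows that each $T_b$ is Lipschitz. By Proposition 2.2, it is single-valued. Taking $e=0$ proves the last assertion of the theorem.

To prove the criterion, apply this discussion to a subsystem $B\in\mathcal B$. Every right-hand side now has the form $A_Be$. By (5.2) with $b=0$ and Hoffman's bound, $S_B$ has the Aubin property if and only if $T_0$ is Lipschitz. This is the sign condition of Proposition 2.2 on the faces of $\pi F(0)$.

Let $P_0$ be the support of $v_0$ in $K_B$, so that

$$F(0)=\{x:A_{P_0}x=0,\ A_Bx\leqslant0\}.$$

The faces of $\pi F(0)$ are the projections of the faces of $F(0)$ exposed by vectors $\sum_{i\in B}\mu_ia_i\in V$ with $\mu_{B\setminus P_0}\geqslant0$. Such a face spans $\ker A_P$, where $P=P_0\cup\operatorname{supp}\mu$.

The sets $P$ arising in this way are exactly the attainable subsets of $B$. Indeed, adding a small positive multiple of the exposing vector to $v_0$ gives a point of $\operatorname{ri}K_P$. Conversely, subtracting $v_0$ from a point of $(v_0+V)\cap\operatorname{ri}K_P$ gives an exposing vector.

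Thus $S_B$ has the Aubin property exactly when $d_Pd_{P_0}>0$ for all attainable $P\subset B$. These conditions, over all $B\in\mathcal B$, are equivalent to (5.1). Theorem 3.3 completes the proof. □

For symmetric positive semidefinite $M$, every $d_P$ is positive, in agreement with [8]. Example 4.3 shows that convexity can fail when $\ker M\neq\ker M^T$. A Lipschitz selection may still exist, as we show next.

Put $\Gamma=\{(t,t')\in\mathbb R_+^2:tt'=0\}$.

**Lemma 5.2.** *Let $X=\Gamma^g\times\mathbb R_+^h\times\mathbb R^l$, and let $\Phi$ be a linear map from its ambient space to $\mathbb R^k$. If $p\mapsto X\cap\Phi^{-1}(p)$ has the Aubin property around the origin, then it has a Lipschitz selection $\theta$ on $\mathbb R^k$ with $\theta(0)=0$.*

*Proof.* The multifunction is globally Lipschitz, so $\Phi|_X$ is open and surjective. We use induction on $g+h$.

First delete the factor $\mathbb R^l$ and take the quotient of $\mathbb R^k$ by its image. The hypothesis passes to the quotient. A selection there lifts to the original problem by a linear right inverse on that image. We may thus assume $l=0$. If now $k=0$, there is nothing to prove. This includes the case $g+h=0$.

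*Case 1: $\Phi u_0=0$ for some nonzero $u_0\in X$.* Near the origin, $X-u_0$ coincides with a cone $X'$ of the same type with smaller $g+h$. The hypothesis holds for $X'$, so induction gives a Lipschitz selection $\theta'$ with $\theta'(0)=0$. Put

$$\theta(p)=c\|p\|u_0+\theta'(p).$$

For large $c$ and $p\neq0$, the vector $\theta'(p)/(c\|p\|)$ is a uniformly small element of $X'$. Hence $\theta(p)\in X$, and $\theta$ is the required selection.

*Case 2: $\Phi$ has no zero on $X\setminus\{0\}$.* For $y\in\mathbb R^k\setminus\{0\}$, let $\alpha_i,\alpha_i'$ be the coefficients of $\langle y,\Phi\,\cdot\rangle$ on the $i$-th copy of $\Gamma$. Let $\gamma_j$ be its coefficient on the $j$-th half-line. We claim that

$$\text{some }\gamma_j>0,\quad\text{or for some }i\text{ one of }\alpha_i,\alpha_i'\text{ is positive and the other is nonzero.} \tag{5.3}$$

Suppose not. On each copy of $\Gamma$ with a zero coefficient, choose the corresponding unit vector. On the other copies both coefficients are negative, and we choose the origin. Choose zero on every half-line. The resulting point is a local maximizer of $\langle y,\Phi\,\cdot\rangle$ on $X$, which contradicts openness.

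Write $t_+=\max\{t,0\}$. Define $u(y)\in X$ by the components

$$\big((\alpha_i)_+|\alpha_i'|,\ (-\alpha_i)_+(\alpha_i')_+\big)\in\Gamma,\qquad(\gamma_j)_+\in\mathbb R_+ .$$

This map is continuous. Every factor contributes a nonnegative term to $\langle y,\Phi u(y)\rangle$, and by (5.3) at least one term is positive. Therefore the composition

$$\mathbb S^{k-1}\xrightarrow{\ u\ }X\setminus\{0\}\xrightarrow{\ \Phi\ }\mathbb R^k\setminus\{0\}$$

is homotopic to the inclusion by a straight-line homotopy. It follows that $X\setminus\{0\}$ has nonzero reduced homology in degree $k-1$.

Now $X\setminus\{0\}$ is homeomorphic to $(\mathbb R^g\times\mathbb R_+^h)\setminus\{0\}$. This space is contractible if $h>0$, and is homotopy equivalent to $\mathbb S^{g-1}$ if $h=0$. Hence $h=0$ and $g=k$.

Write $\Phi(t,t')=Ht+H't'$ with square matrices $H,H'$. Openness at a point with $t>0$ shows that $H$ is invertible. The equation $\Phi(t,t')=p$ on $\Gamma^k$ is then the linear complementarity problem

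$$0\leqslant t'\ \perp\ -H^{-1}H't'+H^{-1}p\geqslant0 .$$

By Proposition 2.2, its solution is unique and Lipschitz in $p$. □

**Theorem 5.3.** (Lipschitz selection). *Let $f$ be affine and $I_0$ independent, and let $P_0$ be the support of $v_0$ in $K_{I_0}$. Suppose that*

$$P_0\cup\{i\}\text{ is attainable whenever }i\text{ belongs to some attainable set.} \tag{5.4}$$

*If $S$ has the Aubin property around $(w_0,b_0,x_0)$, there is a Lipschitz map $x(w,b)\in S(w,b)$ defined near $(w_0,b_0)$ with $x(w_0,b_0)=x_0$.*

*Proof.* Delete the inactive constraints, and let $P_1$ be the union of the attainable sets. Denote the increments of $x,w,b$ and of the multiplier by $\xi,\omega,\delta,\mu$, and put $\sigma=\delta-A\xi$.

At nearby solutions the multiplier vanishes outside $P_1$. Thus $(\xi,\omega,\mu)$ lies in the subspace

$$L=\{(\xi,\omega,\mu):M\xi+C\omega+A^T\mu=0,\ \mu_i=0\text{ for }i\notin P_1\}.$$

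Locally, the remaining conditions are

$$\sigma_i=0\quad(i\in P_0),\qquad(\mu_i,\sigma_i)\in\Gamma\quad(i\in P_1\setminus P_0),\qquad\sigma_i\geqslant0\quad(i\notin P_1).$$

By (5.4), the image of $L$ under $(\xi,\omega,\mu)\mapsto\mu_{P_1\setminus P_0}$ contains every unit vector. These components can therefore be completed to linear coordinates on $L$. In these coordinates, together with the $\sigma_i$ for $i\notin P_0$, the conditions define a cone $X$ as in Lemma 5.2.

The linear map from the ambient space of $X$ to $(\xi,\omega,\delta)$ is injective, because $A^T$ is injective. Let $\Phi$ be its $(\omega,\delta)$-component. The Aubin property of $S$ then gives the hypothesis of Lemma 5.2. The $\xi$-component of the resulting selection, translated by $x_0$, is the required map. □

**Remark 5.4.** Condition (5.4) holds if the active constraints are bounds on distinct variables and the nonzero rows of $[M\ C]$ are linearly independent. Indeed, $V$ is then a coordinate subspace. Zero rows allow unknowns without equations of their own, as in Example 4.3.

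**Remark 5.5.** Theorem 5.3 fails for fixed $b$. The map

$$\Theta(u)=\big(|u_1|-|u_2|,\ |u_1+u_2|-|u_1-u_2|\big)$$

sends eight consecutive sectors linearly onto consecutive quadrants, going twice around the origin. Its inverse is a Lipschitz multifunction with no continuous selection near zero.

To write $\Theta(u)=w$ as an AVI, let $\ell_1,\dots,\ell_4$ be the linear forms inside the absolute values. Introduce variables $t_j\geqslant0$ with components $t_j-\ell_j(u)$ of $f$. Assign to the free variables $u$ the components $\Theta(u)-w$, with each $|\ell_j(u)|$ replaced by $2t_j-\ell_j(u)$. The constraints are independent and $[M\ C]$ has full row rank, so (5.4) holds.

## 6. Complexity of the criteria; the case where $b$ is fixed

We now take $f$ affine, with rational data and a rational reference point. The class $\Pi_2^p$ is the second universal level of the polynomial hierarchy. Deciding whether $\forall\alpha\,\exists\gamma\ \phi(\alpha,\gamma)$, for a Boolean formula $\phi$ in conjunctive normal form, is $\Pi_2^p$-complete [20].

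**Theorem 6.1.** (Recognition of the Aubin property).

(i) *For the map $(w,b)\mapsto S(w,b)$, the problem is coNP-complete, even when $s=0$.*

(ii) *For the map $w\mapsto S(w,b_0)$, it is $\Pi_2^p$-complete, even when $s=1$ and $\Delta(A,b_0)=\mathbb R^n_+$.*

*Proof.* (i) The Slater condition can be tested in polynomial time. If it holds, Theorem 4.2 shows that failure of the Aubin property is certified by a pair $(P,B)$. Membership in $\mathcal B$, attainability and violation of (4.3) can be verified by linear algebra and linear programming. So the problem is in coNP.

Deciding whether all principal minors of $M$ are positive is coNP-complete [3]. A singular $M$ can be replaced by a fixed invertible negative instance. For invertible $M$, take the constraints $-x\leqslant b$ and $q=x_0=b_0=0$. Every $P$ is attainable, $d_P$ is the principal minor indexed by $J\setminus P$, and $d_J=1$. By Theorem 5.1, the Aubin property holds exactly when all these minors are positive.

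(ii) *Membership.* Near $z_0$, the graph translated by $-z_0$ is the union of the cones

$$T_I=\{(\xi,\omega):A_I\xi=0,\ A_{I_0}\xi\leqslant0,\ -M\xi-C\omega\in K_I+\mathbb Rv_0\},$$

where $I\subset I_0$ and $v_0\in K_I$. At a point $\zeta$ of the union, the Fréchet normal cone is

$$\bigcap_{I:\,\zeta\in T_I}\big(T_I^*\cap\zeta^\perp\big), \tag{6.1}$$

where $T_I^*$ is the negative dual cone. Only finitely many such cones occur, and they are polyhedral. By Proposition 2.1, the Aubin property fails exactly when one of them contains a vector $(0,w^*)\neq0$.

Each $T_I$ is a projection of a polyhedral cone of polynomial size. It therefore has defining inequalities and generators that are individually of polynomial size. A solvable linear system in polynomial dimension with inequalities of polynomial size has a solution of polynomial size, however many inequalities there are [19, Chapter 10].

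We can thus replace $\zeta$ by a point of polynomial size with the same signs on all defining inequalities of all $T_I$. This preserves (6.1). We can then choose $w^*$ of polynomial size.

Failure is now expressed as follows. There exist $\zeta$ in some $T_I$ and $w^*\neq0$ such that, for every $I$ with $\zeta\in T_I$, we have $(0,w^*)\in T_I^*\cap\zeta^\perp$. For each $I$, this is checked by linear programming. Hence the problem belongs to $\Pi_2^p$.

*Hardness.* Given $\phi$, introduce nonnegative variables $u_i,u_i'$ for the two literals of each universal variable, and $y_j,y_j'$ for those of each existential variable. Introduce also $\rho\geqslant0$, and consider the system

$$\begin{gathered}u_iu_i'=0,\qquad y_jy_j'=0,\qquad\rho=w_+,\qquad y_j+y_j'\leqslant\rho,\\ \text{the sum of the variables of the literals in each clause is at least }\rho.\end{gathered} \tag{6.2}$$

We realize (6.2) as a linear complementarity problem. To each literal variable, assign its partner as the corresponding component of $f$. To $\rho$, assign $\rho-w$. Write the remaining inequalities as $\ell_k\geqslant0$ for $k=1,\dots,r$, and assign $\ell_k$ to a new variable $t_k\geqslant0$. Finally, assign $-(t_0+\dots+t_r)$ to a variable $t_0\geqslant0$. This forces all $t_k$ to vanish, so the solutions are exactly those of (6.2). Take $x_0=0$ and $w_0=0$.

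For an assignment $\alpha$, let $O_\alpha$ be the orthant generated by its true literal variables. For $w\leqslant0$, the solution set is $\bigcup_\alpha O_\alpha$.

For $w=1$, the solutions whose false literal variables under $(\alpha,\gamma)$ vanish form a polyhedron. It is nonempty exactly when $\phi(\alpha,\gamma)$ holds. In that case its recession cone is $O_\alpha$, so it equals $Q_{\alpha,\gamma}+O_\alpha$ for a polytope $Q_{\alpha,\gamma}$.

If every $\alpha$ has a satisfying extension, homogeneity gives

$$S(w,b_0)=\bigcup_{\phi(\alpha,\gamma)\text{ true}}\big(w_+Q_{\alpha,\gamma}+O_\alpha\big)\qquad\forall w\in\mathbb R.$$

This multifunction is Lipschitz.

Suppose instead that some $\alpha$ has no satisfying extension. Let $x\in S(0,b_0)$ equal $\varepsilon>0$ on the true literal variables of $\alpha$ and zero elsewhere. Any solution within maximum-norm distance less than $\varepsilon$ of $x$ vanishes on the false literal variables of $\alpha$. If $w>0$, every clause has a positive literal variable, and the positive $y$-variables then determine a satisfying extension of $\alpha$. This is impossible. Hence $\operatorname{dist}_\infty(x,S(w,b_0))\geqslant\varepsilon$ for all $w>0$. Since $\varepsilon$ is arbitrary, the Aubin property fails. □

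**Remark 6.2.** A violation of the critical face condition of [4], or of (4.3), has a certificate that can be checked in polynomial time. Suppose that a condition with this feature characterized the Aubin property for fixed $b$ and arbitrary affine parameterizations. Then Theorem 6.1 would give $\Pi_2^p=\mathrm{coNP}$, and the polynomial hierarchy would collapse. Thus the motion of $b$ is essential for Theorem 4.2. Related complexity results for stationarity of piecewise affine functions are given in [21].

We close with a question left open by Section 5.

**Question.** *For affine $f$, does the Aubin property of $(w,b)\mapsto S(w,b)$ always give a local Lipschitz selection through $x_0$, without linear independence and without (5.4)?*
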